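# Counting channels under cross-talk: Lower bounds and a noise threshold for vector norm dependent hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector norm dependent (VND) Markov chains describe coupled two-state signals, such as ion channels, of which only the sum is recorded. We study the recording length $K$ needed to decide between $\ell$ and $\ell+1$ channels. We assume that $\ell$ is large, that the single-channel transition probabilities are bounded away from $0$ and $1$, and that the sum is observed in Gaussian white noise of known variance $\sigma^2$.

For identical independent channels, $O((\ell+\sigma^2)^2)$ observations suffice. For VND chains and bounded $\sigma$ we show that the exact order is $\ell^4$. It is $\ell^3$ for persistent channels, which keep their state with probability at least $1/2$. Polynomially many observations suffice if and only if $\sigma^2=O(\log\ell)$. Above this threshold, cross-talk of size $O(\ell^{-1/2})$ already hides a channel. For persistent channels with a known constant closing probability and $\sigma\le\ell^{1/15}$, the exact order of $\log K$ is $\log\ell+(\sigma\log\ell)^{2/3}$.

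The same construction limits the recovery of the parameters when $\ell$ is known. The minimax error for an unknown closing probability is at least an inverse power of $\log K$ for $\ell\le K\le\exp(c\min\{\sigma^{2/3},\ell^{1/20}\})$.

## 1 Introduction

### 1.1 Motivation

Jula Vanegas et al. (2024) introduced VND Markov chains in order to infer interactions between two-state signals from their superposition. In their model the switching probabilities of each signal may depend arbitrarily on how many signals are active. Their inverse lumping theorem shows that the transition matrix of the sum determines these probabilities, up to one reflection when the number $\ell$ of signals is even.

This theorem takes $\ell$ as given and the transition matrix as exactly known. We ask how far it can be strengthened to a statement about a finite noisy recording, and in particular whether $\ell$ can be recovered as well.

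### 1.2 Counting ion channels

The question arises in the application of that paper. For a membrane containing ryanodine receptors, information criteria selected $3$ channels, whereas a separate experiment found $15$. The authors relate this to the binomial $(n,p)$ problem, which is hard when $p$ is small.

We show that cross-talk creates a further obstacle, which is present even when no probability is small. The level-dependent parameters can absorb the effect of an additional channel on the first few conditional moments. If the noise blurs neighbouring levels, they can absorb its effect on a growing number of moments.

### 1.3 Contribution of this paper

In the first three results, $\ell$ is large and all single-channel transition probabilities lie in a fixed interval $[\delta,1-\delta]$. The baseline, the single-channel amplitude and the noise variance $\sigma^2$ are known.

1. **Bounded noise.** The recording length needed to tell $\ell$ from $\ell+1$ channels has exact order $\ell^4$. For persistent channels it has exact order $\ell^3$ (Theorems 2.6 and 3.2). The upper bounds need no mixing assumption.
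2. **A noise threshold.** This length is polynomial in $\ell$ if and only if $\sigma^2=O(\log\ell)$. For persistent channels with a known constant closing probability and $\sigma\le\ell^{1/15}$, its logarithm has exact order $\log\ell+(\sigma\log\ell)^{2/3}$ (Theorem 3.4).
3. **Instability of inverse lumping.** Let $\ell\le K\le\exp(c\min\{\sigma^{2/3},\ell^{1/20}\})$. Even for known $\ell$, no estimator of the closing probability has worst-case error of smaller order than $(\log K)^{-20}$ (Corollary 2.9).

Section 4 adds a non-asymptotic bound at the parameters fitted to the ryanodine receptor data.

### 1.4 Literature review

Requadt et al. (2024) prove consistency of a minimum distance estimator for VND chains. Requadt and Li (2026) develop a continuous-time analogue and prove identifiability and asymptotic normality. These guarantees concern a fixed, given number of channels. The choice of $\ell$ in the VND model has been studied by simulation, and we know of no earlier minimax bound for it.

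For independent channels, counting by fluctuation analysis is classical; see Sigworth (1980), and Colquhoun and Hawkes (1990) for small ensembles. Hall (1994) and Schmidt-Hieber et al. (2021) treat the binomial problem with small $p$. Abraham, Gassiat and Naulet (2021) give minimax bounds for two-state hidden Markov models. The exponent $2/3$ also appears, for a different reason, in an upper bound of Krishnamurthy et al. (2020) for Gaussian mixtures with means on a lattice.

We use several established techniques:

- comparison of Bernoulli sums through Krawtchouk expansions and power sums (Roos, 2000; Daskalakis and Papadimitriou, 2015);
- moment matrices and moment matching for mixtures (Lindsay, 1989; Wu and Yang, 2020);
- perturbation of equal-weight quadrature rules (see Peled, 2010);
- online one-step correction (Luedtke and van der Laan, 2016).

The two main new steps are to plant a quadrature rule along the levels of a Markov chain, and to show by a dimension count that, for known closing probability, no other choice of parameters gives a larger exponent.

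## 2 Theoretical framework

### 2.1 Setup

In a VND chain with $n$ channels, of which $s$ are open, all channels are updated independently. An open channel stays open with probability $p_s$, and a closed channel opens with probability $q_s$. In the notation of Jula Vanegas et al. (2024), $p_s=\eta_s$ and $q_s=1-\lambda_s$. The number $S_k$ of open channels is a Markov chain with rows
$$Q(s,\cdot)=\mathrm{Bin}(s,p_s)*\mathrm{Bin}(n-s,q_s).$$
We observe
$$Y_k=S_k+\sigma\xi_k,\qquad k=1,\dots,K,$$
where the $\xi_k$ are independent standard normal variables, independent of the chain.

We call $G(u)=\mathbb E(1+u)^S$ the generating function of an integer variable $S$. At $u=u(t)=e^{\mathrm it}-1$ it equals the characteristic function. For a sum of independent Bernoulli variables with success probabilities $\pi_i$ and for $|u|<1$,
$$\log G(u)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\,m_ju^j,\qquad m_j=\sum_i\pi_i^j.\tag{1}$$
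The *power sums* of the row at level $s$ are thus $m_j=sp_s^j+(n-s)q_s^j$.

**Definition 2.1 (Model classes).** Fix $\delta\in(0,1/10]$ and $p_*\in[1/2,1-\delta]$.

- $\mathcal V_n$ consists of the VND chains with $n$ channels and all $p_s,q_s\in[\delta,1-\delta]$.
- $\mathcal P_n\subset\mathcal V_n$ consists of the *persistent* chains, for which $q_s\le1/2\le p_s$ for all $s$.
- $\mathcal O_n\subset\mathcal P_n$ consists of the chains with $p_s=p_*$ for all $s$. Here cross-talk acts on opening only.

Persistent chains satisfy the hypothesis of the inverse lumping theorem.

**Definition 2.2 (Necessary recording length).** Let $\mathcal C\in\{\mathcal V,\mathcal P,\mathcal O\}$. We write $K_{\mathcal C}(\ell,\sigma)$ for the least $K$ such that some test, possibly randomized, decides between $\mathcal C_\ell$ and $\mathcal C_{\ell+1}$ with error probability at most $1/3$, for every chain in these classes and every initial distribution.

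Clearly $K_{\mathcal O}\le K_{\mathcal P}\le K_{\mathcal V}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line. We always assume $\ell\ge\ell_0(\delta)$. The set of *bulk levels* is
$$B=\mathbb Z\cap[\delta\ell/2,(1-\delta/2)\ell].$$

A test as in Definition 2.2 requires total variation distance at least $1/3$ between the recordings of any two opposing chains. In all our asymptotic lower bounds both chains start from $S_1\sim\mathrm{Bin}(\ell,1/2)$. These bounds therefore also hold when the initial distribution is known.

**Example 2.3 (Uncoupled case).** Let $p_s=p$ and $q_s=q$, and let $n\in\{\ell,\ell+1\}$. The chain is reversible with absolute spectral gap at least $2\delta$, and it is close to stationarity after $C\log\ell$ steps. The stationary mean $\mu$ and variance $v$ of the sum satisfy $n=\mu^2/(\mu-v)$, and this function has bounded derivatives near $(\mu,v)$. The sample mean and the sample variance minus $\sigma^2$ have errors of order at most $(\ell+\sigma^2)/\sqrt K$. Hence $C(\ell+\sigma^2)^2$ observations determine $n$.

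### 2.2 Hiding one additional channel

Cross-talk of order $1/\ell$ can cancel the contribution of an additional channel to the first power sums. All results of this section are proven in Appendix A.

**Proposition 2.4.** *Let $r\in\{2,3,4\}$, $p,q\in[\delta,1-\delta]$ and $a_1,a_2\in[-1,1]$ satisfy*
$$jp^{j-1}a_1+jq^{j-1}a_2+q^j=0,\qquad j=1,\dots,r-1.\tag{2}$$
*Consider $\ell$ uncoupled channels with parameters $(p,q)$. Consider also the VND chain with $\ell+1$ channels and parameters*
$$p_s'=p+\frac{a_1}{s},\qquad q_s'=q+\frac{a_2}{\ell+1-s}\qquad(s\in B),$$
*and $(p,q)$ at the other levels. Assume that it belongs to $\mathcal V_{\ell+1}$. Then the two laws of $(S_1,\dots,S_K)$ have total variation distance at most $C(K/\ell^r)^{1/2}$.*

**Example 2.5.** The following values solve (2), and both chains lie in the indicated class.

| class | $r$ | $p$ | $q$ | $a_1$ | $a_2$ |
|---|---|---|---|---|---|
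| $\mathcal O$ | $2$ | $p_*$ | $1/4$ | $0$ | $-1/4$ |
| $\mathcal P$ | $3$ | $3/4$ | $1/4$ | $1/16$ | $-5/16$ |
| $\mathcal V$ | $4$ | $1/4$ | $3/4$ | $-9/16$ | $-3/16$ |

In the last row, two perturbations solve three equations. The first two equations give $a_1=q^2/(2(p-q))$ and $a_2=-q-a_1$. The left side of the third is then $q^2(3p-q)/2$, which vanishes for $q=3p$.

Adding noise cannot increase total variation, so we obtain the following.

**Theorem 2.6 (Polynomial lower bounds).** *For every $\sigma\ge0$,*
$$K_{\mathcal V}(\ell,\sigma)\ge c\ell^4,\qquad K_{\mathcal P}(\ell,\sigma)\ge c\ell^3,\qquad K_{\mathcal O}(\ell,\sigma)\ge c\ell^2 .$$

### 2.3 Hiding cross-talk in the noise

Suppose that $q_s$ oscillates with period $T$ as a function of the level. If $\sigma$ is much larger than $T$, the recording carries almost no information on $S_k$ modulo $T$. It then looks as if one of $T$ rows had been drawn at random in each step. Two such mixtures can share $T$ moments even when their numbers of channels differ. This leads to our main construction.

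**Theorem 2.7 (Indistinguishable VND chains).** *There is $\varepsilon_0=\varepsilon_0(\delta)>0$ with the following property. Let $\sigma\ge0$ and $1/\ell\le\varepsilon\le\varepsilon_0$. Let $\ell\le\ell'\le(1+\varepsilon)\ell$, and let $p,p'\in[\delta,1-\delta]$ satisfy $|p-p'|\le\varepsilon$. Then there are a chain in $\mathcal V_\ell$ with $p_s\equiv p$ and a chain in $\mathcal V_{\ell'}$ with $p_s\equiv p'$ such that:*

1. *all opening probabilities lie in $[\delta,1/2]$ and within $C(\varepsilon+\ell^{-1/2})$ of $1/4$;*
2. *for every $K$, the laws of $(Y_1,\dots,Y_K)$ have total variation distance at most*
$$CK\ell^2\exp\Big(-c\min\big\{(\sigma\log(1/\varepsilon))^{2/3},\ \varepsilon^{-1/20}\big\}\Big).$$

The exponent balances two errors. The noise hides the phase up to an error $e^{-c\sigma^2/T^2}$, and the unmatched moments contribute $\varepsilon^{cT}$.

**Corollary 2.8.** *For every $\sigma\ge0$,*
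$$\log K_{\mathcal O}(\ell,\sigma)\ge c\big(\log\ell+\min\{(\sigma\log\ell)^{2/3},\ell^{1/20}\}\big).$$

Here Theorem 2.7 is used with $\varepsilon=1/\ell$. Every parameter of the two chains is then within $C\ell^{-1/2}$ of the uncoupled case, where Example 2.3 gives a polynomial bound.

### 2.4 Inverse lumping and stability

Theorem 2.7 also applies with $\ell'=\ell$, and with discrepancies much larger than one channel.

**Corollary 2.9 (Logarithmic rates).** *Let $\ell\le K\le\exp(c\min\{\sigma^{2/3},\ell^{1/20}\})$.*

1. *For every estimator $\hat p$ there is a chain in $\mathcal P_\ell$ with $p_s\equiv p$ under which $|\hat p-p|\ge c(\log K)^{-20}$ with probability at least $1/3$.*
2. *For every estimator $\hat n$ there are $n\in[\ell,2\ell]$ and a chain in $\mathcal O_n$ under which $|\hat n-n|\ge c\ell(\log K)^{-20}$ with probability at least $1/3$.*

This is compatible with a parametric rate for fixed $\ell$ and $\sigma$. It shows how late such a rate may set in.

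## 3 Model selection in VND hidden Markov models

We now give upper bounds. Their proofs are in Appendix B.

### 3.1 A moment criterion for the number of channels

Let $L$ be a real candidate value for the number of channels, and let $m=(m_1,\dots,m_4)$. We write $f_j$ for the coefficients of a polynomial $f$.

For the class $\mathcal V$ put $r=4$, $f(x)=(x-\alpha)^2(x-\beta)^2$ and
$$R(s,L,m)=\min_{\alpha,\beta\in[\delta,1]}\Big\{f_0L+\sum_{j=1}^4f_jm_j\Big\}.$$
For the class $\mathcal P$ put $r=3$, $f(x)=x^3-\frac32(\alpha+\beta)x^2+3\alpha\beta x$ and
$$R(s,L,m)=\min_{\beta\in[\delta,1/2]}\ \max_{\alpha\in[1/2,1]}\Big\{sf(\alpha)+(L-s)f(\beta)-\sum_{j=1}^3f_jm_j\Big\}.$$
In both cases $R-(-1)^rm_r$ depends on $m$ only through $m_1,\dots,m_{r-1}$, and it is $C$-Lipschitz in these variables.

**Lemma 3.1.** *Let $m$ be the power sums of the row at level $s$ of a chain with $n$ channels from the respective class. Then $R(s,L,m)\ge c(L-n)$ for $L\ge n$, and $R(s,L,m)\le-c(n-L)$ for $L\le n$.*

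### 3.2 Estimating the number of channels

Let $N$ be a known upper bound for $n$. We pool the criterion over all levels, using only past data to fit each row.

Put $t_0=1/N$ and $t_j=j/\sqrt N$ for $j=1,\dots,6$. Let $h_j(y)=\exp(\mathrm it_jy+\sigma^2t_j^2/2)$. Let $(w_{ij})$ be the inverse of the $6\times6$ matrix whose $(j,i)$ entry is $(-1)^{i-1}u(t_j)^i/i$.

Fix an even $\chi\in C_c^\infty(-2\pi,2\pi)$ with $\sum_k\chi(\omega+2\pi k)=1$, and set
$$\psi(y)=\frac1{2\pi}\int\chi(\omega)e^{\sigma^2\omega^2/2+\mathrm i\omega y}\,d\omega .$$
Then $\mathbb E\psi(s+\sigma\xi_1)=\mathbf 1\{s=0\}$ for all integers $s$. Split the data into pairs $(U_k,V_k)=(Y_{2k-1},Y_{2k})$ for $k\le J=\lfloor K/2\rfloor$.

1. For $s=0,\dots,N$ and $j=0,\dots,6$ compute
$$\hat\nu_s(k)=\sum_{i<k}\psi(U_i-s),\qquad\Gamma_{s,j}(k)=\sum_{i<k}\psi(U_i-s)h_j(V_i).$$
Call $s$ *active* at time $k$ if $\hat\nu_s(k)\ge\tau:=J/(8(N+1))$.
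2. For active $s$, choose a sum of at most $N$ independent Bernoulli variables whose characteristic function $\tilde\varphi_{s,k}$ minimizes $\max_j|\tilde\varphi_{s,k}(t_j)-\Gamma_{s,j}(k)/\hat\nu_s(k)|$. Let $\tilde m_{s,k}$ be its power sums.
3. Compute
$$\Lambda(L)=\sum_{k\le J}\ \sum_{s\text{ active at }k}\psi(U_k-s)\Big[R(s,L,\tilde m_{s,k})+(-1)^r\operatorname{Re}\sum_{j=1}^6w_{rj}\Big(\frac{h_j(V_k)}{\tilde\varphi_{s,k}(t_j)}-1\Big)\Big].$$
4. Let $\hat n$ be the least $i\in\{1,\dots,N\}$ with $\Lambda(i+\frac12)>0$, or $N$ if there is none.

**Theorem 3.2.** *Let $N\ge\ell_0$ and $K\ge Ce^{C\sigma^2}N^r$, where $r=4$ for $\mathcal V$ and $r=3$ for $\mathcal P$. Then $\mathbb P(\hat n=n)\ge2/3$ for every $1\le n\le N$, every chain with $n$ channels in the class, and every initial distribution.*

### 3.3 The noise threshold

The estimator above resolves single levels, which costs the factor $e^{C\sigma^2}$. In the class $\mathcal O$ it is enough to resolve groups of about $(\sigma^2/\log\ell)^{1/3}$ levels.

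**Proposition 3.3.** *If $\sigma\le\ell^{1/15}$, then $\log K_{\mathcal O}(\ell,\sigma)\le C(\log\ell+(\sigma\log\ell)^{2/3})$.*

Combining the lower and upper bounds gives our main result.

**Theorem 3.4 (Recording length for counting channels).**

1. *For bounded $\sigma$ we have $K_{\mathcal V}(\ell,\sigma)\asymp\ell^4$ and $K_{\mathcal P}(\ell,\sigma)\asymp\ell^3$.*
2. *For each of the three classes and every sequence $(\sigma_\ell)$, the length $K_{\mathcal C}(\ell,\sigma_\ell)$ is bounded by a polynomial in $\ell$ if and only if $\sigma_\ell^2=O(\log\ell)$.*
3. *Uniformly in $0\le\sigma\le\ell^{1/15}$,*
$$\log K_{\mathcal O}(\ell,\sigma)\asymp\log\ell+(\sigma\log\ell)^{2/3}.$$

## 4 Application to ion channels

The preceding theorems are asymptotic in $\ell$. For a small, rarely opening ensemble, the method of Section 2.2 gives an explicit bound, which is proven in Appendix C.

**Lemma 4.1.** *Let $mq=m'q'$ with $0<q<1$, $m\ge1$ and $m'\ge\max\{m,13\}$. If $\vartheta=(q-q')/(1-q')\le0.002$, then*
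$$\chi^2\big(\mathrm{Bin}(m,q)\,\|\,\mathrm{Bin}(m',q')\big)\le0.6\,\vartheta^2 .$$

Jula Vanegas et al. (2024, Appendix F.3 of the arXiv version) fit a chain with $15$ channels to their first data set and simulate $600\,000$ observations from it. Its opening probabilities are $q_0=0.00164$, $q_1=0.00015$, $q_2=0.00006$, and $q_s=0$ for $s\ge3$.

For $\ell'>15$, take the chain with $\ell'$ channels that has the same $p_s$ for $s\le15$ and the same initial distribution. Give it the opening probabilities $q_s'=q_s(15-s)/(\ell'-s)$ for $s\le2$ and $q_s'=0$ otherwise.

By Lemma 4.1, the Kullback–Leibler divergence per step is at most $6.4\cdot10^{-9}$ for $\ell'=16$, and at most $1.02\cdot10^{-7}$ for $\ell'=20$. Pinsker's inequality now gives the following, even without noise.

- With $600\,000$ observations, every test of $15$ against $16$ channels errs with probability at least $0.47$ under one of the two chains. Against $20$ channels the bound is $0.41$.
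- An error probability of $1/3$ for $15$ against $16$ channels requires more than $3.4\cdot10^7$ observations. At the sampling rate of $4$ kHz, this is more than two hours.

At these parameters, no change of the model selection criterion can make exact counting reliable at the simulated recording length.

## 5 Discussion and Outlook

The unrestricted dependence on the level makes the VND model flexible, but it also makes channels expensive to count. For bounded noise the cost rises from $O(\ell^2)$ to order $\ell^3$ or $\ell^4$. Once $\sigma^2/\log\ell\to\infty$, no polynomial recording length suffices. This supports determining $\ell$ by a separate experiment.

Our lower bounds carry over to larger emission models with unknown baseline, unknown amplitude or level-dependent variances. The upper bounds use that these quantities are known. We have not optimized the exponents $1/20$ and $1/15$.

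Two questions remain open. First, for $\mathcal P$ and $\mathcal V$ and $\sqrt{\log\ell}\le\sigma\le\ell^{1/15}$, we only know that $\log K$ lies between constant multiples of $(\sigma\log\ell)^{2/3}$ and $\sigma^2$. Second, the chains of Theorem 2.7 have oscillating parameters. We do not know whether monotonicity in the level restores polynomial recording lengths.

## A Proofs of Section 2

### A.1 Auxiliary results

Call a law *regular* if it is the law of a sum of independent Bernoulli variables with success probabilities in $[\delta,1-\delta]$. Every row of a chain in $\mathcal V_n$ is regular.

Let $P$ be regular with $n$ summands, where $\ell\le n\le(1+\delta/4)\ell$, and let $\varphi$ be its characteristic function. Then
$$P(B^c)\le2e^{-c\ell},\qquad|\varphi(t)|\le e^{-c\ell t^2}\quad(|t|\le\pi).\tag{3}$$
The first bound is Hoeffding's inequality. The second follows from $|1+au(t)|^2=1-2a(1-a)(1-\cos t)$.

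The next lemma is the standard Krawtchouk bound.

**Lemma A.1.** *Let $P'$ be the law of $S=S_0+X_1+\dots+X_m$. Here the summands are independent, $S_0$ takes finitely many values in $\mathbb N_0$, and $X_i\sim\mathrm{Ber}(q')$ with $0<q'<1$. Let $G'$ be the generating function of $P'$, and put $v=u/(1+q'u)$. If a signed measure $A$ has generating function $G'(u)\sum_{j=1}^mc_jv^j$, then*
$$\sum_x\frac{A(x)^2}{P'(x)}\le\sum_{j=1}^m\frac{c_j^2}{\binom mj(q'(1-q'))^j}.$$

*Proof.* Put $W_i=(X_i-q')/(q'(1-q'))$ and $h=\sum_jc_je_j(W)/\binom mj$, where $e_j$ is the $j$-th elementary symmetric polynomial. Since $\mathbb E[W_i(1+u)^{X_i}]=u$, we have $A(x)=\mathbb E[h\mathbf 1\{S=x\}]$. By Jensen's inequality the left side is at most $\mathbb Eh^2$. By orthogonality this equals the right side. ∎

### A.2 Proof of Proposition 2.4

Fix $s\in B$. Let $P,P'$ be the two rows, with generating functions $G,G'$ and power sums $m_j,m_j'$. For $j\le4$,
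$$m_j'-m_j=jp^{j-1}a_1+jq^{j-1}a_2+q^j+O(1/\ell),$$
with no error term for $j=1$. For all $j$ we have $|m_j'-m_j|\le3j$.

By (1), $G/G'$ is holomorphic and uniformly bounded on $|u|\le1/2$. It is therefore so on $|v|\le1/3$, where $v=u/(1+q_s'u)$. Write $G/G'-1=\sum_{j\ge1}c_jv^j$. By (2),
$$c_1=0,\qquad c_j=O(1/\ell)\quad(2\le j<r),\qquad|c_j|\le C3^j\quad(j\ge1).$$

Let $A$ have generating function $G'\sum_{j\le8}c_jv^j$. Lemma A.1 with $m=\ell+1-s$ gives $\sum A^2/P'\le C\ell^{-r}$.

Put $E=P-P'-A$. By (3), its Fourier transform is $O(|t|^9e^{-c\ell t^2})$ for $|t|\le1/10$. For $1/10\le|t|\le\pi$ it is $O(e^{-c\ell})$, because $G'v^j$ is $u^j$ times the generating function of a regular law with $\ell+1-j$ summands. Fourier inversion gives $|E(x)|\le C\ell^{-5}$, and hence $\sum|E|\le C\ell^{-4}$.

Treating the points with $|E|\le|A|$ and with $|E|>|A|$ separately, we get
$$\sum_x\big(\sqrt P-\sqrt{P'}\big)^2\le\sum_x\frac{(P-P')^2}{P+P'}\le4\sum_x\frac{A^2}{P'}+2\sum_x|E|\le C\ell^{-r}.$$

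Now stop both chains when they leave $B$. By (3), this changes each path law by at most $2Ke^{-c\ell}$. All corresponding rows of the stopped chains have Hellinger affinity at least $1-C\ell^{-r}$. The stopped path laws therefore have affinity at least $(1-C\ell^{-r})^K$, and total variation distance at most $C(K/\ell^r)^{1/2}$. The stopping error is absorbed if $K\le\ell^r$, and otherwise the claim is trivial. ∎

### A.3 Proof of Theorem 2.7

If $\sigma^2<\log(1/\varepsilon)$, the asserted bound exceeds $1$ for suitable constants, and uncoupled chains will do. If $\sigma>\sqrt\ell$, we use the chains constructed for $\sigma=\sqrt\ell$. This leaves the minimum in the exponent unchanged, and extra noise does not increase total variation. So assume $\log(1/\varepsilon)\le\sigma^2\le\ell$. Put
$$q=\tfrac14,\qquad\gamma=\varepsilon^{1/20},\qquad b=\gamma\sqrt\ell,\qquad T=\Big\lfloor\min\big\{(\sigma^2/\log(1/\varepsilon))^{1/3},\,1/\gamma\big\}\Big\rfloor\ge1 .$$
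Since $\ell\ge1/\varepsilon$, we have $1/b\le\gamma^9$ and $(\varepsilon\ell+b)/b^2\le2\gamma^9$.

**Step 1: a family of rows.** Let $(n,\bar p)$ be $(\ell,p)$ or $(\ell',p')$. For complex $s,x$ with $|s|<s_*:=(1-\delta/4)\ell$ and $|x|\le2$, define
$$\bar q(s,x)=\frac{(\ell-s)q+s(p-\bar p)+bx}{n-s}.$$
Then $|\bar q-q|\le C(\varepsilon\ell+b)/\ell$. For $|u|\le1/2$, using principal branches,
$$F(s,x,u):=\frac{(1+\bar pu)^s(1+\bar qu)^{n-s}}{(1+pu)^s(1+qu)^{\ell-s}}=\exp\Big(bxu+\sum_{i\ge2}\kappa_i(s,x)u^i\Big).\tag{4}$$
The coefficients satisfy
$$|\kappa_i|=\frac1i\big|s(\bar p^{\,i}-p^i)+(n-s)(\bar q^{\,i}-q^i)+(n-\ell)q^i\big|\le C(\varepsilon\ell+b).$$
We write $\bar q_1,F_1$ for the choice $(\ell,p)$ and $\bar q_2,F_2$ for the choice $(\ell',p')$.

**Step 2: matching $T$ moments.** Let $x_j=\cos((2j+1)\pi/(2T))$, $j=0,\dots,T-1$, be the Chebyshev nodes. We construct functions $d_j(s)$ such that
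$$\sum_jF_2(s,x_j+d_j(s),u)=\sum_jF_1(s,x_j,u)+O(u^{T+1}).\tag{5}$$
They will be holomorphic on $|s|<s_*$, real for real $s$, and bounded by $1$.

Equip the polynomials of degree at most $T$ with the supremum norm on $[-1,1]$. Markov's inequality $\|P'\|\le T^2\|P\|$ gives $\|P^{(i)}\|\le T^{2i}\|P\|$. By Taylor's formula, $|P(x)|\le e\|P\|$ whenever $x$ is within $T^{-2}$ of $[-1,1]$.

For a power series $f=\sum f_iu^i$ put $\langle f,P\rangle=\sum_if_ib^{-i}P^{(i)}(0)$. Then $f=O(u^{T+1})$ if and only if $\langle f,P\rangle=0$ for all $P$ of degree at most $T$. The operator $\sum_{i\ge2}\kappa_ib^{-i}\partial^i$ has norm at most $C\gamma^9T^4\le C\gamma^5$. For $x$ within $T^{-2}$ of $[-1,1]$, (4) therefore gives
$$\langle F(s,x,\cdot),P\rangle=\Big(\exp\Big(\sum_{i\ge2}\kappa_ib^{-i}\partial^i\Big)P\Big)(x)=P(x)+O(\gamma^9T^4\|P\|).\tag{6}$$

The Lagrange polynomials of the nodes are
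$$l_k(x)=\frac1T\Big(1+2\sum_{i=1}^{T-1}\mathsf T_i(x_k)\mathsf T_i(x)\Big),$$
where the $\mathsf T_i$ are the Chebyshev polynomials. Thus $\|l_k\|\le2$. Let $P_k(x)=\int_0^xl_k$. Together with the constant $1$, the $P_k$ form a basis of the polynomials of degree at most $T$.

Both sides of (5) have constant term $T$. So (5) says exactly that $d$ is a fixed point of the map
$$\Phi_k(s,d)=d_k-\sum_j\big\langle F_2(s,x_j+d_j,\cdot)-F_1(s,x_j,\cdot),\,P_k\big\rangle .$$

Let $\rho=c_1T^{-3}$ and $\|d\|_\infty\le\rho$. Since $l_k(x_j)=\mathbf 1\{j=k\}$,
$$\sum_j\big(P_k(x_j+d_j)-P_k(x_j)\big)=d_k+O(T^3\rho^2).$$
Together with (6) and $T\le1/\gamma$, this gives
$$|\Phi_k(s,d)|\le C(T^3\rho^2+\gamma^9T^5)\le C(c_1+\gamma/c_1)\rho\le\rho/4,$$
if first $c_1$ and then $\varepsilon_0$ are chosen small.

By Cauchy's estimate, $\Phi(s,\cdot)$ is a contraction with constant $1/3$ on $\|d\|_\infty\le\rho/4$. The iterates starting from $d=0$ are holomorphic in $s$ and real for real $s$, and they converge uniformly. Their limit satisfies (5).

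**Step 3: the two chains.** For $s\in B$ and a *phase* $j\in\{0,\dots,T-1\}$, consider the row with opening probability $\bar q_1(s,x_j)$ in the first model and $\bar q_2(s,x_j+d_j(s))$ in the second. For $s\notin B$ use the opening probability $q$ for every phase.

The two VND chains use the phase $j=s\bmod T$ at level $s$. Assertion 1 follows from Step 1. We also consider the two *averaged* chains, which draw an independent uniform phase in each step.

**Step 4: the averaged chains are close.** Let $s\in B$ and $G_s(t)=(1+pu(t))^s(1+qu(t))^{\ell-s}$. The characteristic functions of the two averaged rows differ by $G_s(t)H(u(t))$.

By (5), $H$ vanishes to order $T+1$ at $0$. By (4), $|H|\le C$ on $|u|\le1/b$. The Schwarz lemma thus bounds the difference by $C\gamma^{T/2}$ for $|t|\le\sqrt\gamma/b$. For the remaining $t\in[-\pi,\pi]$, both characteristic functions have modulus at most $e^{-c/\gamma}$ by (3).

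By Fourier inversion, the averaged rows have total variation distance at most $C\ell(\gamma^{T/2}+e^{-c/\gamma})$. Couple the averaged chains step by step until they separate or leave $B$. Their recordings then have distance at most
$$CK\ell\big(\gamma^{T/2}+e^{-c/\gamma}+e^{-c\ell}\big).\tag{7}$$

**Step 5: an oscillatory sum.** Fix one of the two models, with $n$ channels. Let $\varphi_{s,j}$ be the characteristic function of its row at level $s$ with phase $j$. Let $S$ have a regular law with $N\in\{\ell,n\}$ summands. We claim that
$$\big|\mathbb E\,e^{\mathrm i\theta S}\varphi_{S,j}(t)\big|\le Ce^{-c\ell/T^2}\qquad\text{if }\operatorname{dist}(\theta,2\pi\mathbb Z)\ge\pi/T.\tag{8}$$
For $1/2\le|t|\le\pi$ this follows from (3). So let $|t|\le1/2$.

On $B$ we have $\varphi_{s,j}(t)=G_s(t)f(s)$. By (4) and Step 2, $f$ is holomorphic on $|s|<s_*$ and bounded there by
$$M=\exp\big(2b|t|+C(\varepsilon\ell+b)t^2\big).$$
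For $0\le s\le N$ write $G_s=(1+pu)^s(1+qu)^{N-s}(1+qu)^{\ell-N}$. The last factor has modulus at most $e^{C\varepsilon\ell t^2}$, so $|G_s(t)|\le e^{-c\ell t^2}$. Since $b\le\sqrt\ell$ and $\varepsilon_0$ is small, $Me^{-c\ell t^2}\le C$ for each of the constants $c$ used in this step.

Let $f_D$ be the Taylor polynomial of $f$ at $0$ of degree $D\le\ell/2$. Its $i$-th coefficient is at most $Ms_*^{-i}$ in modulus. Hence $|f-f_D|\le CMe^{-cD}$ on $B$. Since $N\le2s_*$, we also have $|f_D|\le2^{D+1}M$ on $[0,N]$. Replacing $\varphi_{S,j}$ by $G_Sf_D(S)$ in (8) therefore costs at most $C(e^{-cD}+2^De^{-c\ell})$.

Write $S=\sum_{a\le N}X_a$. Extend the $X_a$ to independent pairs $(X_a,X_a')$, where $X_a'$ is $\mathrm{Ber}(p)$ given $X_a=1$ and $\mathrm{Ber}(q)$ given $X_a=0$. Then
$$\mathbb E\big[S^ie^{\mathrm i\theta S}G_S(t)\big]=(1+qu)^{\ell-N}\,\mathbb E\Big[\Big(\sum_aX_a\Big)^i\prod_ae^{\mathrm i\theta X_a+\mathrm itX_a'}\Big].$$
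Each pair takes each of its four values with probability at least $\delta^2$. Hence
$$\big|\mathbb Ee^{\mathrm i\theta X_a+\mathrm itX_a'}\big|\le e^{-c(T^{-2}+t^2)}.$$
Expanding the $i$-th power gives $N^i$ terms. For $i\le D$, each of them leaves at least $\ell/2$ pairs untouched. Summing over $i\le D$, we obtain
$$\big|\mathbb E\,e^{\mathrm i\theta S}G_S(t)f_D(S)\big|\le C2^De^{-c\ell/T^2}.$$
The choice $D=\lfloor c_2\ell/T^2\rfloor$ with $c_2$ small proves (8).

**Step 6: the noise hides the phase.** Let $S$ be as in Step 5 and let $S^+$ be the next state. We compare the law of $(S+\sigma\xi,S^+)$ under the phase $S\bmod T$ with its law under a uniform phase. The Fourier transform of the difference is
$$e^{-\sigma^2\omega^2/2}\,\frac1T\sum_{j=0}^{T-1}\sum_{h=1}^{T-1}e^{-2\pi\mathrm ihj/T}\ \mathbb E\,e^{\mathrm i(\omega+2\pi h/T)S}\varphi_{S,j}(t).$$
For $|\omega|\le\pi/T$, (8) bounds it by $CTe^{-c\ell/T^2}$. For all $\omega$ it is at most $2e^{-\sigma^2\omega^2/2}$ in modulus.

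Since $1\le\sigma^2\le\ell$, Fourier inversion shows that the two densities differ by at most $Ce^{-c\sigma^2/T^2}$. Moreover $\mathbb P(|S+\sigma\xi|>3\ell)\le2e^{-\ell/2}$. The total variation distance is therefore at most
$$C\ell^2e^{-c\sigma^2/T^2}.\tag{9}$$

Now replace the transitions of the VND chain by averaged transitions one at a time, beginning with the last. Consider the replacement of the transition from $S_k$ to $S_{k+1}$, and condition on the states and observations before time $k$. Then $S_k$ has a regular law with $\ell$ or $n$ summands. The observations after time $k$ are generated from $S_{k+1}$ in the same way before and after the replacement. So each replacement changes the law of the recording by at most (9).

**Step 7: conclusion.** The total distance is at most (7) plus $2K$ times (9). Let $X$ be the minimum in the statement of the theorem. Each of $\sigma^2/T^2$, $T\log(1/\gamma)$, $1/\gamma$ and $\ell$ is at least $cX$. This proves assertion 2. ∎

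### A.4 Proofs of Corollaries 2.8 and 2.9

For Corollary 2.8 take $\varepsilon=1/\ell$, $\ell'=\ell+1$ and $p=p'=p_*$. Theorem 2.7 gives
$$\log K_{\mathcal O}\ge c\min\{(\sigma\log\ell)^{2/3},\ell^{1/20}\}-2\log\ell-C.$$
Theorem 2.6 gives $\log K_{\mathcal O}\ge2\log\ell-C$. Add these inequalities with weights $1/3$ and $2/3$.

For Corollary 2.9 take $\varepsilon=(C_1\log K)^{-20}$ with $C_1$ large. If $c\le1/C_1$, the assumption on $K$ gives $1/\ell\le\varepsilon\le\varepsilon_0$ and $\sigma^{2/3}\ge C_1\log K$. The bound of Theorem 2.7 is then at most $CK^3\cdot K^{-4}<1/3$.

For part 1 use $\ell'=\ell$, $p=3/4$ and $p'=p+\varepsilon$. For part 2 use $p=p'=p_*$ and $\ell'=\ell+\lfloor\varepsilon\ell\rfloor$. In each case, any estimator misses one of the two parameter values by at least half their distance with probability at least $1/3$. ∎

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

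For $r=4$ the expression in braces equals
$$sf(p_s)+(n-s)f(q_s)+(L-n)\alpha^2\beta^2 .$$
For $L\ge n$ use $f\ge0$. For $L\le n$ choose $(\alpha,\beta)=(p_s,q_s)$.

For $r=3$ the expression equals
$$s\big(f(\alpha)-f(p_s)\big)+(n-s)\big(f(\beta)-f(q_s)\big)+(L-n)f(\beta).$$
Since $f'(x)=3(x-\alpha)(x-\beta)$, the point $\alpha$ minimizes $f$ on $[1/2,1]$ and $\beta$ maximizes $f$ on $[0,1/2]$. So the first term is nonpositive and the second is nonnegative. Also $f(\beta)=\beta^2(3\alpha-\beta)/2\ge\delta^2/2$. For $L\ge n$ choose $\alpha=p_s$, and for $L\le n$ choose $\beta=q_s$. ∎

### B.2 Proof of Theorem 3.2

**Lemma B.1.** *We have $|w_{ij}|\le CN^{i/2}$. Let $\varphi,\tilde\varphi$ be characteristic functions of sums of at most $N$ independent Bernoulli variables, with power sums $m,\tilde m$. Then $|\varphi(t_j)|\ge c$ for all $j$. If $\epsilon:=\max_{0\le j\le6}|\varphi(t_j)-\tilde\varphi(t_j)|\le c_0N^{-1/2}$ for a small constant $c_0$, then*
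$$\Big|R(s,L,m)-R(s,L,\tilde m)-(-1)^r\operatorname{Re}\sum_{j=1}^6w_{rj}\Big(\frac{\varphi(t_j)}{\tilde\varphi(t_j)}-1\Big)\Big|\le C\big(N^{(r-1)/2}\epsilon+N^{-1/2}\big).$$

*Proof.* The numbers $\sqrt N\,u(t_j)$, $j=1,\dots,6$, converge to the distinct nonzero values $\mathrm ij$. The rescaled Vandermonde matrix therefore has a bounded inverse, which gives the bound on $w_{ij}$. The bound on $|\varphi|$ follows from $|1+au(t)|^2\ge1-t^2/4$.

At $t_j$, truncating (1) after six terms leaves an error $O(N^{-5/2})$. Thus
$$m_i=\sum_{j=1}^6w_{ij}\log\varphi(t_j)+O(N^{-1/2}),\qquad i\le4,$$
where the branch of the logarithm is given by (1).

Next, $\operatorname{Im}\log\varphi(t)=m_1t+O(N|t|^3)$. Since $0\le m_1t_0\le1$, evaluation at $t_0$ gives $|m_1-\tilde m_1|\le C(N\epsilon+1)$. For $j\ge1$, the imaginary parts of $\log\varphi(t_j)$ and $\log\tilde\varphi(t_j)$ thus differ by at most $C(\sqrt N\epsilon+N^{-1/2})<\pi$. The difference of these logarithms is therefore the principal logarithm of $\varphi(t_j)/\tilde\varphi(t_j)$. It follows that
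$$m_i-\tilde m_i=\sum_{j=1}^6w_{ij}\Big(\frac{\varphi(t_j)}{\tilde\varphi(t_j)}-1\Big)+O(N^{i/2}\epsilon^2+N^{-1/2}).$$
For $i<r$ the whole right side is $O(N^{(r-1)/2}\epsilon+N^{-1/2})$. For $i=r$ the error term is of this order. The Lipschitz property of $R-(-1)^rm_r$ completes the proof. ∎

*Proof of Theorem 3.2.* Two integrations by parts give $|\psi(y)|\le Ce^{C\sigma^2}/(1+y^2)$. Hence $\sum_s|\psi(y-s)h_j(y')|\le D:=Ce^{C\sigma^2}$ for all $y,y',j$, and we may take $D\ge1$. By assumption, $J\ge C_1D^2N^r$ with $C_1$ as large as we wish.

Let $Z_k=S_{2k-1}$, and let $\mathcal F_k$ be generated by $S_1,\dots,S_{2k+1}$ and $Y_1,\dots,Y_{2k}$. If $\varphi_s$ is the characteristic function of the row at level $s$, then
$$\mathbb E[\psi(U_k-s)h_j(V_k)\mid\mathcal F_{k-1}]=\mathbf 1\{Z_k=s\}\varphi_s(t_j).$$
The same holds with $h_j$ and $\varphi_s(t_j)$ replaced by $1$. For $s>n$ the right side is read as $0$.

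*The fitted rows.* Let $\nu_s(k)=\#\{i<k:Z_i=s\}$. Let $M_s$ be the maximum of $|\hat\nu_s(k)-\nu_s(k)|$ and $|\Gamma_{s,j}(k)-\nu_s(k)\varphi_s(t_j)|$ over all $j$ and all $k\le J+1$. Doob's inequality gives $\mathbb E\sum_sM_s^2\le CD^2J$. So with probability at least $0.9$,
$$\sum_sM_s^2\le CD^2J.\tag{10}$$

On this event $M_s/\tau\le CDN/\sqrt J\le C(C_1N)^{-1/2}$. Every active level then has $\nu_s(k)\ge\tau/2$, and every level with $\nu_s(k)\ge2\tau$ is active. Thus $Z_k$ is inactive for at most $(N+1)(2\tau+1)\le J/2$ values of $k$.

For active $s$ we have $|\Gamma_{s,j}(k)/\hat\nu_s(k)-\varphi_s(t_j)|\le4M_s/\nu_s(k)$. The minimizing property of $\tilde\varphi_{s,k}$ gives
$$\epsilon_{s,k}:=\max_j|\tilde\varphi_{s,k}(t_j)-\varphi_s(t_j)|\le8M_s/\nu_s(k)\le c_0N^{-1/2}.$$
Use $\sum_{\tau/2\le i\le\nu}1/i\le C(\nu/\tau)^{1/2}$, the Cauchy–Schwarz inequality and (10). This yields
$$\sum_{k:\,Z_k\text{ active}}\epsilon_{Z_k,k}\le C\sum_sM_s\Big(\frac{\nu_s(J+1)}\tau\Big)^{1/2}\le CD\sqrt{JN}.$$

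*The compensator.* The active sets and the fitted rows at time $k$ are $\mathcal F_{k-1}$-measurable. By Lemma B.1, on the event (10) the compensator of $\Lambda(L)$ equals
$$\sum_{k:\,Z_k\text{ active}}R\big(Z_k,L,m(Z_k)\big)+O\big(DN^{r/2}\sqrt J+JN^{-1/2}\big),$$
where $m(s)$ denotes the true power sums at level $s$. Let $C_1$ and $\ell_0$ be large. By Lemma 3.1, for every half-integer $L$ the compensator then has the sign of $L-n$ and modulus at least $c_3J$.

*The martingale part.* The terms containing $w_{rj}$ do not depend on $L$, and their increments are at most $CDN^{r/2}$. The terms containing $R$ have increments at most $CDN$, and only $N$ values of $L$ are used. By Chebyshev's inequality, the martingale part has modulus less than $c_3J$ for all these $L$, except with probability
$$CD^2(N^r+N^3)/J\le C/C_1\le0.1 .$$
Hence $\hat n=n$ with probability at least $0.8$. ∎

### B.3 Proof of Proposition 3.3

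We construct a localized moment matrix. It is almost singular for $\ell$ channels and has a much larger smallest eigenvalue for $\ell+1$ channels.

By adding noise we may assume $\sigma^2\ge\log\ell$. Put
$$\Delta=\lceil(\sigma^2/\log\ell)^{1/3}\rceil,\qquad d=3\Delta,\qquad J=\lfloor\ell^{1/4}\rfloor,\qquad W=J\Delta .$$
Then $W\le\ell^{1/3}$ and $\sigma^2/\Delta^2\le\Delta\log\ell\le2(\sigma\log\ell)^{2/3}$. It suffices to show that $K=\ell^{C\Delta}$ observations are enough. Call a quantity *negligible* if it is $O(\ell^{C\Delta}e^{-\ell^{1/3}})$. Such a quantity is $o(\ell^{-C'\Delta})$ for every fixed $C'$.

**Step 1: moments of the opening probability.** Let $(x)_j$ denote the falling factorial. For $0\le j\le2d$ define the polynomial
$$A_j(s,s')=j!\,(\ell-s-j)_{2d-j}\;[u^j]\,(1+u)^{s'}(1+p_*u)^{-s},$$
where $[u^j]$ extracts the coefficient of $u^j$. For complex arguments, $|A_j(s,s')|\le(2\ell+|s|+|s'|)^{2d}$. For a chain in $\mathcal O_n$,
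$$\mathbb E[A_j(S_k,S_{k+1})\mid S_k=s]=(\ell-s-j)_{2d-j}\,(n-s)_j\,q_s^j .$$
Write $m=\ell-s$. The right side equals
$$(m)_{2d}\,q_s^j\quad\text{if }n=\ell,\qquad\quad(m)_{2d}\,\mathbb E(q_s\Xi_s)^j\quad\text{if }n=\ell+1,\ s\in B.\tag{11}$$
Here $\Xi_s$ has density $(m+1)y^{-m-2}$ on $[1,\infty)$, so that $\mathbb E\Xi_s^j=(m+1)/(m+1-j)$. The additional channel thus turns the atom $q_s$ into a continuous distribution.

**Step 2: the moment matrix.** For $z\in\{0,\dots,\ell\}$ and $a=1,\dots,J$ put
$$g_a(s)=\exp\Big(-\frac{(s-z-a\Delta)^2}{8\sigma^2}\Big),\qquad I_z=\{z-W+1,\dots,z+2W\}.$$
Since $W^2/\sigma^2\ge c\ell^{11/30}$, the sum of $g_a$ over the integers outside $I_z$ is negligible.

Let $H_z(s,s')$ be the symmetric matrix indexed by the pairs $(a,j)$ with $0\le j\le d$, whose entries are $g_a(s)g_{a'}(s)A_{j+j'}(s,s')$. With independent standard normal $\zeta,\zeta'$, put
$$\tilde H_z(y,y')=\mathbb E\,H_z(y+\mathrm i\sigma\zeta,\ y'+\mathrm i\sigma\zeta').$$
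This matrix is real. The expectation exists because $|g_ag_{a'}(y+\mathrm i\sigma\zeta)|\le e^{\zeta^2/4}$. The same bound shows that, given the hidden states, the entries of $\tilde H_z(Y_k,Y_{k+1})$ have second moments at most $\ell^{C\Delta}$.

The variable $\xi+\mathrm i\zeta$ is rotation invariant and $H_z$ is entire. By the mean value property,
$$\mathbb E[\tilde H_z(Y_k,Y_{k+1})\mid S_k,S_{k+1}]=H_z(S_k,S_{k+1}).$$

Let $\hat H_z$ be the average of $\tilde H_z(Y_{3k-1},Y_{3k})$ over $k\le K/3$. Let $\mu$ be the average of the rows $Q(S_{3k-2},\cdot)$, and put
$$\bar H_z=\sum_{s,s'}\mu(s)Q(s,s')H_z(s,s').$$
Then $\hat H_z-\bar H_z$ is an average of martingale differences. Apply Chebyshev's inequality and a union bound over $z$ and the matrix entries. With probability at least $2/3$,
$$\max_z\|\hat H_z-\bar H_z\|\le\ell^{C\Delta}K^{-1/2}.\tag{12}$$

For a unit vector $v=(v_{aj})$ put $\Psi_v(s,x)=\sum_{a,j}v_{aj}g_a(s)x^j$.

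**Step 3: $\ell$ channels.** By (11),
$$v^\top\bar H_zv=\sum_s\mu(s)(\ell-s)_{2d}\,\Psi_v(s,q_s)^2 .$$
The vector $v$ has $J(3\Delta+1)>3W=|I_z|$ coordinates. Whatever the values $q_s$ are, some unit vector therefore satisfies $\Psi_v(s,q_s)=0$ for all $s\in I_z\cap\{0,\dots,\ell\}$. Hence the smallest eigenvalue of $\bar H_z$ is negligible for every $z$.

**Step 4: $\ell+1$ channels.** Some row has weight at least $1/(\ell+2)$ in $\mu$. By Chebyshev's inequality, this row puts mass at least $c\ell^{-1/2}$ on some point $z$. By (3) and Fourier inversion, its masses at neighbouring points differ by at most $C/\ell$. Thus $\mu\ge c\ell^{-3/2}$ on $I_z$. By (3), this forces $I_z\subset B$.

The levels outside $B$ make a negligible contribution to $v^\top\bar H_zv$. By (11), each $s\in B$ contributes
$$\mu(s)(\ell-s)_{2d}\,\mathbb E\Psi_v(s,q_s\Xi_s)^2\ge0 .$$

The variable $q_s\Xi_s$ has density at least $c$ on $[q_s,q_s+\delta/\ell]$. Let $P$ be a polynomial of degree at most $d$ with supremum norm $M$ on this interval. Markov's inequality bounds its $i$-th derivative there by $(2d^2\ell/\delta)^iM$. So the coefficients of $P$ are at most $\ell^{C\Delta}M$, and $|P|\ge M/2$ on a subinterval of length $\delta/(4d^2\ell)$. Therefore $\mathbb EP(q_s\Xi_s)^2$ is at least $\ell^{-C\Delta}$ times the sum of the squared coefficients of $P$.

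Apply this for $s\in I_z$ and extend the sum to all integers. Up to a negligible term,
$$v^\top\bar H_zv\ge\ell^{-C\Delta}\sum_{j=0}^d\sum_{s\in\mathbb Z}\Big(\sum_av_{aj}g_a(s)\Big)^2 .$$

By Poisson summation, for $|\omega|\le\pi/\Delta$,
$$\sum_{s\in\mathbb Z}e^{-s^2/(8\sigma^2)}e^{\mathrm i\omega s}=\sqrt{8\pi}\,\sigma\sum_{k\in\mathbb Z}e^{-2\sigma^2(\omega+2\pi k)^2}\ge e^{-2\pi^2\sigma^2/\Delta^2}.$$
Use Parseval's identity and keep only these frequencies. They form a full period of $\omega\mapsto\sum_av_{aj}e^{\mathrm ia\Delta\omega}$. We obtain
$$\sum_{s\in\mathbb Z}\Big(\sum_av_{aj}g_a(s)\Big)^2\ge\Delta^{-1}e^{-4\pi^2\sigma^2/\Delta^2}\sum_av_{aj}^2\ge\ell^{-C\Delta}\sum_av_{aj}^2 .$$
So for this $z$ the smallest eigenvalue of $\bar H_z$ is at least $\ell^{-C_2\Delta}$, for a constant $C_2$.

**Step 5: the test.** Decide for $\ell+1$ if the smallest eigenvalue of some $\hat H_z$ exceeds $\frac12\ell^{-C_2\Delta}$. By Steps 3 and 4, the decision is correct on the event (12) once $K\ge\ell^{C\Delta}$ with $C$ large. ∎

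### B.4 Proof of Theorem 3.4

Part 1 follows from Theorem 2.6 and from Theorem 3.2 with $N=\ell+1$.

For part 2, Theorem 3.2 gives $K_{\mathcal C}\le K_{\mathcal V}\le Ce^{C\sigma^2}\ell^4$. This is polynomial if $\sigma^2=O(\log\ell)$. Conversely, Corollary 2.8 gives
$$\frac{\log K_{\mathcal C}}{\log\ell}\ge c\min\Big\{\Big(\frac{\sigma^2}{\log\ell}\Big)^{1/3},\ \frac{\ell^{1/20}}{\log\ell}\Big\}.$$
The right side is unbounded if $\sigma_\ell^2/\log\ell$ is.

Part 3 follows from Corollary 2.8 and Proposition 3.3, because $(\sigma\log\ell)^{2/3}\le C\ell^{1/20}$ for $\sigma\le\ell^{1/15}$. ∎

## C Proof of Lemma 4.1

We may assume $m'>m$. With $v=u/(1+q'u)$, the ratio of the two generating functions is $\prod_{i\le m'}(1+z_iv)$. Here $m$ of the $z_i$ equal $q-q'$ and the others equal $-q'$. We have $\sum z_i=0$ and $V:=\sum z_i^2=m'q'(q-q')$. Lemma A.1 gives
$$\chi^2\le\sum_{j=2}^{m'}\frac{e_j(z)^2}{\binom{m'}j(q'(1-q'))^j}.$$
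Since $e_2(z)=-V/2$, the term $j=2$ equals $\vartheta^2m'/(2(m'-1))\le\frac{13}{24}\vartheta^2$.

Because $\sum z_i=0$, we have $|\prod_i(1+z_iv)|\le e^{V|v|^2/2}$ for complex $v$. Cauchy's estimate on the circle $|v|^2=j/V$ gives $e_j(z)^2\le(eV/j)^j$. With $\binom{m'}j\ge(m'/j)^j$, the $j$-th term is at most $(e\vartheta)^j$. For $\vartheta\le0.002$, the terms with $j\ge3$ sum to less than $0.05\,\vartheta^2$. ∎

## References

Abraham, K., E. Gassiat and Z. Naulet (2021). Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936.

Colquhoun, D. and A. G. Hawkes (1990). Stochastic properties of ion channel openings and bursts in a membrane patch that contains two channels. *Proc. R. Soc. Lond. B* 240, 453–477.

Daskalakis, C. and C. Papadimitriou (2015). Sparse covers for sums of indicators. *Probab. Theory Related Fields* 162, 679–705.

Hall, P. (1994). On the erratic behavior of estimators of N in the binomial N, p distribution. *J. Am. Stat. Assoc.* 89, 344–352.

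Jula Vanegas, L., B. Eltzner, D. Rudolf, M. Dura, S. E. Lehnart and A. Munk (2024). Analyzing cross-talk between superimposed signals: Vector norm dependent hidden Markov models and applications to ion channels. *Ann. Appl. Stat.* 18. arXiv:2103.06071.

Krishnamurthy, A., A. Mazumdar, A. McGregor and S. Pal (2020). Algebraic and analytic approaches for parameter learning in mixture models. arXiv:2001.06776.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Ann. Stat.* 17, 722–740.

Luedtke, A. R. and M. J. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Stat.* 44, 713–742.

Peled, R. (2010). Simple universal bounds for Chebyshev-type quadratures. *J. Approx. Theory* 162, 2317–2348.

Requadt, R., M. Fink, P. Kubica, C. Steinem, A. Munk and H. Li (2024). Robust inference of cooperative behaviour of multiple ion channels in voltage-clamp recordings. arXiv:2403.13197.

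Requadt, R. and H. Li (2026). Inferring cooperativity from pooled measurements. arXiv:2607.03088.

Roos, B. (2000). Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion. *Theory Probab. Appl.* 45, 258–272.

Schmidt-Hieber, J., L. Schneider, T. Staudt, A. Krajina, T. Aspelmeier and A. Munk (2021). Posterior analysis of n in the binomial (n,p) problem with both parameters unknown – with applications to quantitative nanoscopy. *Ann. Stat.* 49, 3534–3558.

Sigworth, F. J. (1980). The variance of sodium current fluctuations at the node of Ranvier. *J. Physiol.* 307, 97–129.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Stat.* 48, 1981–2007.
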